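# Iterated Averages and the Optimal Sample-Path Rates of Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A monotone map is observed at $n$ points in additive noise. We assume only that the $r$-fold moving averages of the noise over windows of length $m$ have norm at most $\delta(m)$. For every order $r$ and every profile $\delta$, we determine the minimax error over all algorithms, up to a factor that depends on $r$ alone. The result covers bounded and Lipschitz monotone maps, and nonsmooth and smooth convex functions. For strongly monotone problems it gives the exact dependence on the condition number. The optimal error is attained on every sample path by a deterministic algorithm that steps from a mixture of weighted averages of its iterates. The Robbins–Monro algorithm can miss the optimal rate by a power of $n$, however its output is averaged.

**Keywords:** stochastic approximation, weighted averaging, sample-path analysis, minimax rates, necessary and sufficient noise conditions.

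## 1. Introduction

The sample-path theory of stochastic approximation asks which individual noise sequences an algorithm can overcome [KC, WCK1]. Wang, Chong, and Kulkarni [WCK2] showed that the Robbins–Monro algorithm converges exactly when a weighted average of the noise tends to zero. For linear problems, they showed that averaging the output replaces this condition by a weaker one on the twice-averaged noise. They end by asking when averaging speeds up convergence on a sample path, noting that the known acceleration results [PJ] rest partly on the central limit theorem.

We solve the minimax form of this question, for nonlinear problems and for averages of any order. Suppose that the $r$-fold averages of the noise over windows of length $m$ are bounded by $\delta(m)$. Let $LR^2n^{-\nu}$ be the optimal error without noise. Here $\nu=\frac12$ for bounded monotone maps, $\nu=1$ for Lipschitz monotone maps, and $\nu=2$ for smooth convex functions. We prove that the optimal error with noise has the order

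$$\min_{1\le h\le n}\left\{LR^2\Big(\frac hn\Big)^{\nu}+\frac R{\sqrt n}\int_h^{2n}\frac{\delta(t)}{\sqrt t}\,dt\right\}\tag{1}$$

(see Theorem 1). When $\delta(m)=m^{-\gamma}$, the problem can therefore be solved as fast as the noise averages out if and only if $\gamma<\frac12$. The exponent $\frac12$ appears although the model involves no probability. Theorem 2 gives the corresponding result for the distance to the zero of a strongly monotone map.

Optimal rates are known for martingale noise [NY, JNT, La]. Errors bounded in size, with no cancellation in time, are studied in [DGN, GV]. For noise that averages out or is correlated, the standard recursion is analyzed in [LP, LMD, Ko, CYOB].

The closest results concern oracles whose accuracy can be bought at a price. There, randomized multilevel estimators [HCH, DL] give bounds of the same shape as (1) in expectation, and Paing and Jacot [PaJ] identify a phase transition at the Monte Carlo exponent. Our upper bound differs in that it uses no randomization and holds on every path. Lower bounds for such oracles do not carry over, because they allow the error of each call to be chosen separately. Our noise must cancel in every window and at every scale, however the queries move. Constructing such noise is the main step of our lower bound.

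Several ingredients are borrowed. Feeding averages back into the recursion goes back to [B, KY]. We use the extrapolation of [MT] and the route to acceleration of [Cu, JRGS]. The lower bound builds on the chain functions of [NY], on smoothing [GN], and on random rotations [WS]. Its noise was suggested by Menshov's example for orthogonal series [KS]. For $r=1$, the integral in (1) is a deterministic counterpart of the Maxwell–Woodroofe series [MW], and a norm of this type appears in Savaré's work on evolution inequalities [Sa].

Section 2 describes the noise and the problems. Section 3 constructs the algorithm, and Section 4 constructs the hard instances. Section 5 contains the main theorems and their consequences. We conclude in Section 6.

## 2. Noise Profiles

Let $\mathbb H$ be a real Hilbert space. Sequences are indexed from $1$ and extended by zero to the left. We write $\Theta$ for the delay, $(\Theta\boldsymbol x)_i=x_{i-1}$, and define

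$$\mathcal M_m=\frac1m(I+\Theta+\dots+\Theta^{m-1}),\qquad(\mathcal A_\lambda\boldsymbol x)_i=(1-\lambda)(\mathcal A_\lambda\boldsymbol x)_{i-1}+\lambda x_i.$$

Thus $\mathcal A_\lambda$ is the weighted average of [WCK2] with a constant averaging sequence. Fix an integer $r\ge1$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $r$.

**Definition 1.** A *profile of order $r$* is a nonincreasing function $\delta:(0,\infty)\to(0,\infty)$ such that $t^r\delta(t)$ is nondecreasing. A noise sequence $e_1,\dots,e_n$ is *admissible* if

$$\|(\mathcal M_m^r\boldsymbol e)_i\|\le\delta(m)\quad\text{for all }m\ge1\text{ and }i\le n.$$

The profile may depend on $n$. For $i\le n<m$ we have $(\mathcal M_m^r\boldsymbol e)_i=(n/m)^r(\mathcal M_n^r\boldsymbol e)_i$, so only $m\le n$ needs to be checked. In particular, every sequence bounded by $\delta(n)$ is admissible.

**Example 1.** Since $\mathcal M_m=(I-\Theta^m+\Theta\mathcal M_m)\mathcal A_{1/m}$, a bound $\delta(m)$ on $\mathcal A_{1/m}^r\boldsymbol e$ gives the profile $3^r\delta$. If the $r$-fold partial sums of $\boldsymbol e$ are bounded by $\sigma$, then $\boldsymbol e$ has the profile $\sigma(2/t)^r$, because $m\mathcal M_m(I-\Theta)=I-\Theta^m$.

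For $0<h\le n$, put

$$\Psi(h)=\frac1{\sqrt n}\int_h^{2n}\frac{\delta(t)}{\sqrt t}\,dt.$$

We have $2^{-r}\delta(t)\le\delta(2t)\le\delta(t)$, so the integrals over adjacent dyadic intervals are comparable. Hence $\Psi(n)\asymp\delta(n)$, and $\Psi(h)\asymp\Psi(h')$ when $h\asymp h'$. Moreover, if $K$ is an integer with $Kh\asymp n$ and $J=\lceil\log_2K\rceil$, then

$$\Psi(h)\asymp\frac1{\sqrt K}\sum_{j=0}^J2^{j/2}\delta(2^jh)\asymp\frac1{\sqrt K}\sum_{k=1}^K\frac{\delta(kh)}{\sqrt k}.\tag{2}$$

The next lemma turns a condition of order $r$ into a bound on ordinary sums.

**Lemma 1.** *Let $\boldsymbol e$ be admissible, and let $h\ge1$ and $J\ge0$ be integers. For $m\le2^J$ and $i\le n$,*

$$\Big\|\sum_{k=0}^{m-1}(\mathcal M_h^r\boldsymbol e)_{i-kh}\Big\|\le\omega_h(m):=r\sum_{j=0}^J\delta(2^jh)\min\{m,2^j\}.$$

*Also, $\sum_{j=0}^J2^{-j/2}\omega_h(2^j)\le6r\sum_{j=0}^J2^{j/2}\delta(2^jh)$.*

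*Proof.* Put $Z=\Theta^h$ and $S_m=I+Z+\dots+Z^{m-1}$. From $\mathcal M_{2th}=\frac12(I+Z^t)\mathcal M_{th}$ we obtain

$$S_m(\mathcal M_{th}^r-\mathcal M_{2th}^r)=\frac12S_m(I-Z^t)\sum_{p=0}^{r-1}\Big(\frac{I+Z^t}2\Big)^p\mathcal M_{th}^r.$$

The absolute values of the coefficients of $S_m(I-Z^t)=S_t(I-Z^m)$ sum to at most $2\min\{m,t\}$. Applied to $\boldsymbol e$, the displayed operator therefore gives at most $r\min\{m,t\}\delta(th)$ in norm. Sum over $t=1,2,4,\dots,2^{J-1}$, and bound the remaining term $S_m\mathcal M_{2^Jh}^r\boldsymbol e$ by $m\delta(2^Jh)$. The last claim follows from $\sum_{j\ge0}2^{-j/2}\min\{2^j,2^p\}\le6\cdot2^{p/2}$. □

Let $B$ be the closed ball of radius $R$ about $0$. Let $X$ be closed and convex, with $0\in X\subset B$.

**Definition 2.** A monotone map $F:X\to\mathbb H$ belongs to

- $\mathcal P_{1/2}$ if $\|F(x)-F(x')\|\le LR$ for all $x,x'\in X$;
- $\mathcal P_1$ if it is $L$-Lipschitz;
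- $\mathcal P_2$ if $F=\nabla f$, where $f$ is convex on $\mathbb H$ with an $L$-Lipschitz gradient.

The *error* of $x\in X$ is $\operatorname{err}(x)=\sup_{u\in X}\langle F(u),x-u\rangle\ge0$.

If $F$ is a subgradient of a convex function $f$, then $\operatorname{err}(x)\le f(x)-\inf_Xf$. Our upper bounds hold for this larger quantity as well.

An *algorithm* chooses queries $q_1,\dots,q_n\in X$ sequentially, observes

$$y_i=F(q_i)+e_i,$$

and returns $\hat x\in X$. It may be randomized. A *noise rule* chooses $e_i$ as a function of $q_1,\dots,q_i$ and always produces an admissible sequence. Against a deterministic algorithm, a noise rule amounts to a fixed sequence.

## 3. Weighted Averaging in the Feedback Loop

### 3.1. The Averaged Step

Fix $K\ge1$, and put $J=\lceil\log_2K\rceil$ and $\lambda_j=2^{-j}$. For $x_1,\dots,x_K\in X$ and $0\le j\le J$, define

$$\boldsymbol z^j=\mathcal A_{\lambda_j}\boldsymbol x,\qquad\epsilon_k^j=x_k-z_{k-1}^j,\qquad D_j^2=\sum_{k=1}^K\|\epsilon_k^j\|^2.$$

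Note that $\boldsymbol z^0=\boldsymbol x$. Let $\omega$ be positive, concave, and nondecreasing on $(0,\infty)$. We say that $\xi_1,\dots,\xi_K$ has *modulus* $\omega$ if every sum of $m$ consecutive terms has norm at most $\omega(m)$.

**Lemma 2.** *If $\boldsymbol\xi$ has modulus $\omega$, then for all $u\in X$,*

$$\Big|\sum_{k=1}^K\langle\xi_k,x_k-u\rangle\Big|\le\sqrt K\sum_{j<J}\lambda_j\omega(2^j)D_j+2R\,\omega(2^J).$$

*Proof.* Subtracting the recursions for $\boldsymbol z^j$ and $\boldsymbol z^{j+1}$ gives $\boldsymbol z^j-\boldsymbol z^{j+1}=\mathcal A_{\lambda_{j+1}}\boldsymbol\epsilon^j$. Hence

$$\boldsymbol x=\sum_{j<J}\mathcal A_{\lambda_{j+1}}\boldsymbol\epsilon^j+\mathcal A_{\lambda_J}\boldsymbol x.$$

Put $\xi_k=0$ for $k>K$. The adjoint of $\mathcal A_\lambda$ satisfies

$$(\mathcal A_\lambda^*\boldsymbol\xi)_k=\lambda\sum_{m\ge1}\lambda(1-\lambda)^{m-1}(\xi_k+\dots+\xi_{k+m-1}).$$

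By Jensen's inequality, this has norm at most $\lambda\omega(1/\lambda)$. Since $\lambda_{j+1}\omega(2^{j+1})\le\lambda_j\omega(2^j)$, the Cauchy–Schwarz inequality bounds the contribution of the $j$th term as claimed. The term $\mathcal A_{\lambda_J}\boldsymbol x$ contributes at most $KR\lambda_J\omega(2^J)\le R\omega(2^J)$, and $u$ contributes at most $R\omega(K)$. □

Given inputs $v_k$ and a number $b>0$, the *averaged step* is

$$x_k=\Pi_X\left(\frac{b\,x_{k-1}+\sum_{j=0}^Jc_jz_{k-1}^j-v_k}{b+\sum_{j=0}^Jc_j}\right),\qquad c_j=\frac{\sqrt K}R\,2^{-3j/2}\omega(2^j),\tag{3}$$

where $\Pi_X$ is the projection onto $X$. Each average produces a negative multiple of $D_j^2$, which absorbs the noise at its own time scale.

**Proposition 1.** *Let $v_k=g_k+\xi_k$, where $\boldsymbol g$ is arbitrary and $\boldsymbol\xi$ has modulus $\omega$. Put $W=\sum_{j=0}^J2^{-j/2}\omega(2^j)$. Then, for all $u\in X$,*

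$$\sum_{k=1}^K\langle g_k,x_k-u\rangle\le\frac b2(R^2-D_0^2)+4R\sqrt K\,W.$$

*Proof.* The projection satisfies $\langle v_k+b\epsilon_k^0+\sum_jc_j\epsilon_k^j,\,x_k-u\rangle\le0$. From $z_k^j=z_{k-1}^j+\lambda_j\epsilon_k^j$ we get

$$-\langle\epsilon_k^j,x_k-u\rangle=\frac{\|z_{k-1}^j-u\|^2-\|z_k^j-u\|^2}{2\lambda_j}-\Big(1-\frac{\lambda_j}2\Big)\|\epsilon_k^j\|^2.\tag{4}$$

Summing over $k$ gives

$$\sum_k\langle v_k,x_k-u\rangle\le\frac b2(R^2-D_0^2)+\frac12\sum_jc_j(2^jR^2-D_j^2).$$

In Lemma 2, the $j$th term equals $c_j2^{j/2}RD_j$, which is at most $\frac12c_j(2^jR^2+D_j^2)$. Add the two estimates. The claim follows because $\sum_jc_j2^jR^2=R\sqrt KW$ and $\omega(2^J)\le\sqrt{2K}\,W$. □

### 3.2. The Algorithm

We use $K+r-1$ consecutive blocks of $h$ observations, numbered $1-r,\dots,K-1$. Throughout block $k$ we query one point $\bar q_k$, with $\bar q_k=0$ for $k\le0$. Write $F_k=F(\bar q_k)$.

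For $0\le k<K$, let $\bar y_k$ and $\bar e_k$ be the values of $\mathcal M_h^r\boldsymbol y$ and $\mathcal M_h^r\boldsymbol e$ at the end of block $k$. The filter reaches back over at most $r$ blocks, so

$$\bar y_k=\sum_{l=0}^{r-1}p_lF_{k-l}+\bar e_k$$

for a known probability vector $(p_l)$. Set $\bar y_{-1}=\bar y_0$.

Let $\alpha_k=1$ if $\nu\le1$, and $\alpha_k=k/K$ if $\nu=2$. Let $\beta_k$ be the affine function of $k$ determined by

$$\sum_lp_l\beta_{i+l}=\sum_lp_l(\alpha_i+\dots+\alpha_{i+l})\quad\text{for all }i.\tag{5}$$

It is the right side of (5), with its argument shifted by $\sum_llp_l$. In particular, $|\beta_{i+l}|\lesssim\alpha_i$ for $i\ge1$ and $0\le l<r$.

We run (3) with the inputs

$$v_k=\alpha_k\bar y_{k-1}+\beta_{k-1}(\bar y_{k-1}-\bar y_{k-2}),\qquad1\le k\le K.$$

Let $\xi_k$ be the part of $v_k$ that comes from the noise. The sequences $\alpha$ and $\beta$ are monotone and of size $\lesssim1$ on this range. By Lemma 1 and summation by parts, $\boldsymbol\xi$ has modulus $\omega=C\omega_h$ with $C=C(r)$. We use this $\omega$ in (3).

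If $\nu\le1$, we take $\bar q_k=x_k$ and return $\hat x=K^{-1}\sum_{k=1}^Kx_k$. If $\nu=2$, we put $A_k=\sum_{i=1}^k\alpha_i$, take $\bar q_k=A_k^{-1}\sum_{i=1}^k\alpha_ix_i$, and return $\hat x=\bar q_K$.

**Proposition 2.** *For a suitable $b$, every $F\in\mathcal P_\nu$ and every admissible noise sequence give*

$$\operatorname{err}(\hat x)\lesssim LR^2K^{-\nu}+R\,w(h,K),\qquad w(h,K):=\frac1{\sqrt K}\sum_{j=0}^J2^{j/2}\delta(2^jh).$$

*The blocks may start at any time, provided that they end by time $n$.*

*Proof.* Put $g_k=v_k-\xi_k$, $d_i=F_i-F_{i-1}$, and $\Delta_N=\sum_{k=1}^N(\alpha_kF_k-g_k)$. Substitute $F_k=F_0+\sum_{1\le i\le k}d_i$ into $\alpha_kF_k-g_k$. The coefficient of $F_0$ is zero, and that of $d_i$ is

$$\sum_lp_l\big(\alpha_k1_{\{i\le k\le i+l\}}-\beta_{i+l}1_{\{k=i+l+1\}}\big).$$

By (5), the coefficient of $d_i$ in $\Delta_N$ vanishes unless $i\le N<i+r$, and then its size is $\lesssim\alpha_i$. Hence, for some $C_1=C_1(r)$,

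$$\sum_{N=1}^K\|\Delta_N\|^2\le C_1Q,\qquad Q:=\sum_{i=1}^K\alpha_i^2\|d_i\|^2.$$

Summation by parts gives

$$\begin{aligned}\sum_k\langle\alpha_kF_k-g_k,x_k-u\rangle&=\langle\Delta_K,x_K-u\rangle-\sum_{k=1}^{K-1}\langle\Delta_k,x_{k+1}-x_k\rangle\\&\le\frac{C_1Q}b+bR^2+\frac b4D_0^2.\end{aligned}$$

Together with Proposition 1, this yields

$$\sum_k\alpha_k\langle F_k,x_k-u\rangle\le\frac32bR^2+\frac{C_1Q}b-\frac b4D_0^2+4R\sqrt KW.\tag{6}$$

By Lemma 1, $\sqrt KW\lesssim Kw(h,K)$.

If $\nu=\frac12$, then $Q\le KL^2R^2$, and we take $b=L\sqrt K$. If $\nu=1$, then $Q\le L^2D_0^2$, and we take $b=2\sqrt{C_1}L$. In both cases, monotonicity shows that the left side of (6) is at least $K\langle F(u),\hat x-u\rangle$. For a subgradient map it is at least $K(f(\hat x)-f(u))$. Dividing by $K$ gives the claim.

If $\nu=2$, then $\alpha_k(x_k-u)=A_{k-1}(\bar q_k-\bar q_{k-1})+\alpha_k(\bar q_k-u)$. Convexity and smoothness give

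$$\alpha_k\langle F_k,x_k-u\rangle\ge A_{k-1}\Big(f(\bar q_k)-f(\bar q_{k-1})+\frac{\|d_k\|^2}{2L}\Big)+\alpha_k\big(f(\bar q_k)-f(u)\big).$$

We have $A_{k-1}\ge K\alpha_k^2/4$ for $k\ge2$, and $\alpha_1\|d_1\|\le LR/K$. The left side of (6) is therefore at least

$$A_K\big(f(\hat x)-f(u)\big)+\frac{KQ}{8L}-\frac{LR^2}{8K}.$$

Take $b=8C_1L/K$ and divide by $A_K\ge K/2$. □

## 4. Noise That Hides the Problem

In the classical lower bounds, each query reveals one new direction. Our maps have components along many future directions, which makes the final error larger. The noise erases each component until its direction is due to be revealed, and afterwards compensates for what it erased.

### 4.1. Hard Maps

Fix $K\ge1$, $\rho>0$, and weights $\pi_1,\dots,\pi_K\ge0$, not all zero. Put

$$\phi_t=\sum_{j>t}\pi_j\quad(t\ge0),\qquad\Phi=\sum_{t\ge0}\phi_t=\sum_jj\pi_j.$$

For $0\le k\le K$, define $\varphi^k,u^k\in\mathbb R^{2K}$ by

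$$(\varphi_l^k,\,u_l^k)=\begin{cases}(0,\,-2\rho)&l\le k,\\(\phi_{l-k-1},\,-\rho)&l>k.\end{cases}$$

Then $\|\varphi^k\|\le\Phi$, $\|u^k\|^2\le5K\rho^2$, and $\langle\varphi^k,u^k\rangle=-\rho\Phi$.

Let $V:\mathbb R^{2K}\to\mathbb H$ be a linear isometry with columns $V_l$. For $\theta\ge0$ and $P:\mathbb R^{2K}\to\mathbb R^{2K}$, put

$$F_V(x)=\theta x+VP(V^*x).$$

**Lemma 3.** *For $\nu\in\{1,2\}$ there are $\theta\ge0$ and a Lipschitz map $P$ with the following properties, for all $0\le k\le K$ and all $V$.*

1. *If $s_l=0$ for all $l>k$, then $|P_l(s)|\le\phi_{l-k-1}$ for all $l>k$.*
2. *$F_V(Vu^k)=\frac12V\varphi^k$.*
3. *$F_V$ is monotone, with Lipschitz constant at most $3K^{\nu-1}\Phi/\rho$. If $\nu=2$, it is the gradient of a convex function and is bounded by $\Phi/2$.*

*Proof.* Let $\nu=1$. Let $\psi$ be the projection of $\mathbb R$ onto $[-2\rho,0]$. With the convention $s_l=-2\rho$ for $l\le0$, put

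$$\theta=\frac{\phi_0}{2\rho},\qquad P_l(s)=-\frac1{2\rho}\sum_j\pi_j\psi(s_{l-j}).$$

The map $P$ is $\theta$-Lipschitz, so $F_V$ is monotone and $2\theta$-Lipschitz. In property 1, only the indices $j\ge l-k$ contribute. Property 2 follows by substitution.

Let $\nu=2$. Put $\eta=\rho\Phi/(2K)$, $\tau=\eta/(3\Phi^2)$, and

$$f_0(s)=\max_{0\le j\le K}\{\langle\varphi^j,s\rangle-j\eta\},\qquad f(s)=\min_{s'}\Big\{f_0(s')+\frac{\|s-s'\|^2}{2\tau}\Big\}.$$

Take $\theta=0$ and $P=\frac12\nabla f$. The Moreau envelope $f$ is convex and $\Phi$-Lipschitz, and its gradient is $\tau^{-1}$-Lipschitz. This gives property 3.

We have $\nabla f(s)\in\partial f_0(s')$ for a point $s'$ with $\|s-s'\|\le\tau\Phi$. Each affine piece of $f_0$ changes by at most $\eta/3$ between $s$ and $s'$. Thus $\nabla f(s)$ is a convex combination of those $\varphi^j$ whose pieces exceed $f_0(s)-\eta$ at $s$.

If $s_l=0$ for $l>k$, the pieces with $j\ge k$ equal $-j\eta$, so only $j\le k$ can occur. Property 1 follows because $\phi$ is nonincreasing.

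At $u^k$, the pieces with $j\ge k$ equal $-\rho\Phi-j\eta$. For $1\le t\le k$, piece $k-t$ lies below piece $k$ by

$$\rho(\phi_0+\dots+\phi_{t-1})-t\eta\ge\frac{t\rho\Phi}K-t\eta\ge\eta.$$

Hence $\nabla f(u^k)=\varphi^k$, which is property 2. □

### 4.2. The Noise

**Lemma 4.** *Let $\mathbb H$ be infinite-dimensional, and let $h\ge1$ be an integer with $k^*:=\lfloor n/h\rfloor\le K$. Suppose either that $h=1$ and $\pi_j=0$ for $j>1$, or that*

$$\sum_j\pi_j\sqrt j\,\min\{1,(jh/m)^r\}\le\frac{\delta(m)}{6r4^r}\quad\text{for all }m\ge1.\tag{7}$$

*Let $P$ be as in Lemma 3, and let $\theta\ge0$ and $\varepsilon>0$ be arbitrary. For every algorithm there are an isometry $V$ and a noise rule such that the output on $F_V$ satisfies*

$$\sum_{l>k^*}\langle\hat x,V_l\rangle^2\le\varepsilon^2$$

*with probability at least $\frac12$.*

*Proof.* Write $q_{n+1}=\hat x$ and $k(i)=\lfloor(i-1)/h\rfloor$. Let $s^i=V^*q_i$, and obtain $\tilde s^i$ from $s^i$ by setting the coordinates $l>k(i)$ to zero. The direction $V_l$ will stay hidden until time $lh$.

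*Construction.* If $t\ge1$ and $i=lh-t\in[1,n]$, then $l-k(i)-1=\lfloor t/h\rfloor$. By Lemma 3, we can write

$$P_l(\tilde s^i)=-a_{l,t}\,\phi_{\lfloor t/h\rfloor},\qquad|a_{l,t}|\le1.$$

Put $a_{l,t}=0$ in all other cases. With $\mathbf 1_i$ the unit impulse at time $i$, define

$$\boldsymbol e'=\sum_{l=1}^{2K}V_l\sum_{t\ge1}a_{l,t}\,\phi_{\lfloor t/h\rfloor}\,(I-\Theta^{2t})^r\mathbf 1_{lh-t}.$$

The impulse at $lh-t$ cancels $P_l(\tilde s^{lh-t})$. The other impulses occur at the times $lh+(2p-1)t$, $1\le p\le r$, all of which are later than $lh$. The value $e_i'$ depends only on $V$ and $q_1,\dots,q_i$.

*Admissibility.* Under the first hypothesis, $\boldsymbol e'=0$. Under the second, use $\phi_{\lfloor t/h\rfloor}=\sum_j\pi_j1_{\{t<jh\}}$ to write

$$\boldsymbol e'=\sum_j\pi_j\sum_lV_l\,\zeta^{j,l},\qquad\zeta^{j,l}=\sum_{1\le t<jh}a_{l,t}(I-\Theta^{2t})^r\mathbf 1_{lh-t}.$$

At a given time, each term of the binomial expansion contributes for at most one $t$. Hence $\zeta^{j,l}$ and $\mathcal M_m^r\zeta^{j,l}$ are bounded by $2^r$. The identity $m\mathcal M_m(I-\Theta^{2t})=2t\mathcal M_{2t}(I-\Theta^m)$ also gives

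$$\mathcal M_m^r\zeta^{j,l}=(I-\Theta^m)^r\sum_{1\le t<jh}a_{l,t}\Big(\frac{2t}m\Big)^r\mathcal M_{2t}^r\mathbf 1_{lh-t}.$$

The entries of $\mathcal M_{2t}^r\mathbf 1_{lh-t}$ are at most $1/(2t)$. The sum on the right is therefore bounded by $(2jh/m)^r$, and it is supported at distance less than $2rjh$ from $lh$. It follows that

$$|(\mathcal M_m^r\zeta^{j,l})_i|\le4^r\min\{1,(jh/m)^r\}.$$

Moreover, this entry vanishes unless $|i-pm-lh|<2rjh$ for some $0\le p\le r$. That leaves at most $4r(r+1)j\le9r^2j$ values of $l$. Since the $V_l$ are orthonormal, (7) gives

$$\|(\mathcal M_m^r\boldsymbol e')_i\|\le3r4^r\sum_j\pi_j\sqrt j\,\min\{1,(jh/m)^r\}\le\frac{\delta(m)}2.$$

Let $e_i''=V(P(\tilde s^i)-P(s^i))$, but replace this vector by zero if its norm exceeds $\delta(n)/2$. Then $\boldsymbol e=\boldsymbol e'+\boldsymbol e''$ is always admissible.

*Hidden directions.* Choose $V$ uniformly among the isometries into a fixed $d$-dimensional subspace. Consider the auxiliary run in which $e_i''$ is never replaced by zero. In this run,

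$$y_i=\theta q_i+VP(\tilde s^i)+e_i'.$$

The sum of the last two terms is a combination of the $V_l$ with $lh\le i$, and its coefficients are determined by $\tilde s^1,\dots,\tilde s^i$. By induction, $q_i$ is a function of $V_1,\dots,V_{k(i)}$ and the algorithm's random seed.

Given these, each later column is uniform on a unit sphere in a space of dimension at least $d-K$. Thus

$$E\|s^i-\tilde s^i\|^2\le\frac{2KR^2}{d-K},\qquad i\le n+1.$$

Take $d$ large. Since $P$ is Lipschitz, with probability at least $\frac12$ all the $e_i''$ have norm at most $\delta(n)/2$ and $\|s^{n+1}-\tilde s^{n+1}\|\le\varepsilon$. On this event the actual and auxiliary runs coincide. For some fixed $V$, the event has probability at least $\frac12$ over the seed. □

It remains to make $\Phi$ as large as (7) permits.

**Lemma 5.** *For every number $\Phi$ with*

$$0<\Phi\le\frac1{48r4^r}\sum_{k=1}^K\frac{\delta(kh)}{\sqrt k},$$

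*there are weights satisfying (7) and $\sum_jj\pi_j=\Phi$.*

*Proof.* The function $\chi(s)=s\,\delta(hs^{1/r})$ is nondecreasing, and $\chi(s)/s$ is nonincreasing. Hence $\hat\chi(s)=\inf_{s'>0}(1+s/s')\chi(s')$ is concave and nondecreasing, with $\chi\le\hat\chi\le2\chi$.

Consider the piecewise linear function that vanishes at $0$, agrees with $\hat\chi$ at $1^r,\dots,K^r$, and is constant afterwards. It is concave and lies below $\hat\chi$. It has the form $\sum_{j=1}^K\vartheta_j\min\{s,j^r\}$ with $\vartheta_j\ge0$. Evaluating at $s=(m/h)^r$, and at $s=k^r$ for $k\le K$, gives

$$\sum_j\vartheta_j\min\{1,(jh/m)^r\}\le2\delta(m),\qquad\delta(kh)\le\sum_j\vartheta_j\min\{1,j/k\}.$$

The first inequality shows that $\pi_j=\vartheta_j/(12r4^r\sqrt j)$ satisfies (7). Since $\sum_kk^{-1/2}\min\{1,j/k\}\le4\sqrt j$, the second shows that $\sum_jj\pi_j\ge\Phi$. Scale the weights down to obtain equality. □

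## 5. Optimal Rates for Stochastic Approximation

### 5.1. Monotone and Convex Problems

Let $\mathbb H$ be infinite-dimensional and $X=B$. Let $\operatorname{Err}_\nu$ be the infimum, over all algorithms, of the largest expected error over $F\in\mathcal P_\nu$ and all noise rules.

**Theorem 1.** *Let $\nu\in\{\frac12,1,2\}$ and $n\ge2r$. For all $L,R>0$ and every profile $\delta$ of order $r$,*

$$\operatorname{Err}_\nu\asymp\min_{h\in\{1,\dots,n\}}\big\{LR^2(h/n)^\nu+R\,\Psi(h)\big\}.$$

*The algorithm of Section 3.2 attains the upper bound on every admissible path and for every $X$. For $\nu=\frac12$, the lower bound holds even for gradients of convex functions.*

*Proof.* Write $N(h)=LR^2(h/n)^\nu$, and let $\mathcal E$ be the minimum in the statement.

*Upper bound.* Restricting the minimum to $h\le n/(2r)$ changes it by a bounded factor. For such $h$, take $K=\lfloor n/h\rfloor-r+1\asymp n/h$, and apply Proposition 2 and (2).

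*Lower bound.* Let $v$ be a unit vector. The constant maps $F=\pm\delta(n)v$, with noise $e_i=-F$, give identical observations. The two errors of any output sum to $2R\delta(n)$. Hence

$$\operatorname{Err}_\nu\ge R\delta(n)\asymp R\Psi(n).\tag{8}$$

We next claim that

$$\operatorname{Err}_\nu\gtrsim N(h)\quad\text{if }h=1\text{ or }N(h)\le R\Psi(h).\tag{9}$$

Take $K=\lfloor n/h\rfloor$, $\rho=R/(3\sqrt K)$, and $\Phi=cLRK^{1/2-\nu}$, where $c=c(r)\le\frac19$ is small. If $h=1$, put all the weight on $\pi_1$. Otherwise, (2) and the hypothesis give

$$\sum_{k\le K}\frac{\delta(kh)}{\sqrt k}\asymp\sqrt K\,\Psi(h)\gtrsim LRK^{1/2-\nu},$$

so Lemma 5 supplies the weights.

For $\nu\in\{1,2\}$, the map of Lemma 3 has Lipschitz constant at most $9cL\le L$. For $\nu=\frac12$, use the convex gradient of Lemma 3, whose values differ by at most $\Phi\le LR$. In each case $F_V\in\mathcal P_\nu$ and $Vu^K\in B$.

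Apply Lemma 4 with $\varepsilon=\rho/2$. The vector $\varphi^K$ is supported on the coordinates $l>K=k^*$. With probability at least $\frac12$, therefore,

$$\operatorname{err}(\hat x)\ge\frac12\langle\varphi^K,V^*\hat x-u^K\rangle\ge\frac{\rho\Phi}4\ge\frac c{12}N(h).$$

This proves (9).

If $R\Psi(1)\le N(1)$, then $\mathcal E\le2N(1)$, and (9) applies. If $R\Psi(n)>N(n)$, then $\mathcal E\le2R\Psi(n)$, and (8) applies. Otherwise there is an $h<n$ with $N(h)<R\Psi(h)$ and $N(h+1)\ge R\Psi(h+1)$. Then $\mathcal E\le2N(h+1)\le8N(h)$, and (9) applies again. □

The theorem yields necessary and sufficient noise conditions for the two natural benchmark rates.

**Corollary 1.** *Fix $\delta$, $L$, and $R$, and let $n\to\infty$.*

1. *$\operatorname{Err}_{1/2}=O(n^{-1/2})$, the rate without noise, if and only if $\sum_m\delta(m)/\sqrt m<\infty$.*
2. *$\operatorname{Err}_{1/2}=O(\delta(n))$, the rate of the averaged noise, if and only if $\sum_{m\le n}\delta(m)/\sqrt m=O(\sqrt n\,\delta(n))$.*

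*Proof.* For $1\le h\le n$,

$$\delta(1)/\sqrt n\lesssim\Psi(1)\le\Psi(h)+2\delta(1)\sqrt{h/n}.\tag{10}$$

By Theorem 1 and (2), $\operatorname{Err}_{1/2}$ is therefore comparable to $n^{-1/2}\sum_{m\le n}\delta(m)/\sqrt m$, with constants independent of $n$. □

**Example 2.** Suppose that the $r$-times iterated arithmetic means of $\boldsymbol e$ tend to zero. For $r=2$, this is the second-order condition of [WCK2] with step sizes $1/n$. By the equivalence of Hölder and Cesàro means [H], the $r$-fold partial sums are $o(n^r)$. Example 1 gives profiles $\delta(t)=\varepsilon_n(n/t)^r$ with $\varepsilon_n\to0$. Letting $n/h$ grow slowly shows that the error tends to zero. Thus this noise is tolerated on all three nonlinear classes, by an algorithm that is given a bound on $\varepsilon_n$.

**Example 3.** Theorem 1 remains true for random noise satisfying only $E\|(\mathcal M_m^r\boldsymbol e)_i\|^2\le\delta(m)^2$. The lower bound is inherited. For the upper bound, Lemma 1 and the adjoint estimate in Lemma 2 hold in $L^2$. In Proposition 1, use

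$$\|\mathcal A^*_{\lambda_{j+1}}\boldsymbol\xi\|_{\ell^2}D_j\le\frac{\|\mathcal A^*_{\lambda_{j+1}}\boldsymbol\xi\|_{\ell^2}^2}{2c_j}+\frac{c_j}2D_j^2.$$

The remaining noise terms involve neither $u$ nor the iterates, so we may take expectations at the end. For instance, centered noise with covariances $O(t^{-2\gamma})$, $0<\gamma<\frac12$, gives expected error $O(n^{-\gamma})$. This exponent is obtained in [CYOB] under strong monotonicity.

### 5.2. Strongly Monotone Problems

We now consider those $F\in\mathcal P_\nu$ that are $\mu$-strongly monotone and have a zero $x^*\in B$. Put $\kappa=L/\mu\ge1$.

**Theorem 2.** *Let $\nu\in\{1,2\}$. Fix $L$, $\mu$, $R$, and a profile with $\delta(t)\to0$. For all sufficiently large $n$, the minimax value of $E\|\hat x-x^*\|$ is*

$$\asymp\frac1\mu\,\Psi\big(n\kappa^{-1/\nu}\big).$$

*A deterministic algorithm attains this bound on every admissible path.*

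*Proof. Upper bound.* We restart the algorithm, using block length $2^i$ in stage $i=0,1,\dots$. Suppose that $\|\hat x_i-x^*\|\le R_i$, where $\hat x_0=0$ and $R_0=R$. Run stage $i$ with origin $\hat x_i$ on the set $\{x\in B:\|x-\hat x_i\|\le R_i\}$.

Put $w_i=w(2^i,K)$, and take $u=x^*$ in the proof of Proposition 2. For $\nu=1$, the left side of (6) is at least $K\mu\|\hat x_{i+1}-x^*\|^2$. For $\nu=2$, use $f(x)-f(x^*)\ge\frac\mu2\|x-x^*\|^2$. In both cases,

$$\mu\|\hat x_{i+1}-x^*\|^2\le C(LR_i^2K^{-\nu}+R_iw_i),\qquad C=C(r).$$

Choose $K\asymp\kappa^{1/\nu}$ with $C\kappa K^{-\nu}\le4^{-r-1}$. Then we may take

$$R_{i+1}=2^{-r-1}R_i+2^rCw_i/\mu.$$

Since $w_i\le2^rw_{i+1}$, it follows that $R_{i+1}\lesssim2^{-(r+1)i}R+w_i/\mu$. Since $w_i\ge2^{-ri}w_0$, the second term dominates for large $i$. The last stage completed by time $n$ has $2^iK\asymp n$, and (2) gives the bound.

*Lower bound.* If $\kappa<64$, use the maps $\mu x\pm\delta(n)v$, with noise that cancels the constant term. They give the bound $\delta(n)/\mu$, which suffices.

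Otherwise, let $K$ be the largest even integer with $16K^\nu\le\kappa$. Put $h=\lceil2n/K\rceil$, so that $k^*\le K/2$. Take the largest $\Phi$ allowed by Lemma 5. By (2), $\Phi\asymp\sqrt K\,\Psi(n/K)$ for large $n$.

Put $\rho=\Phi/(5\mu K)$ and $F=F_V+\mu I$. The Lipschitz constant of $F$ is at most $15\mu K^\nu+\mu\le L$. Its zero satisfies $\|x^*\|\le\|P(0)\|/\mu\le\Phi/\mu$, so it lies in $B$ for large $n$.

By the monotonicity of $F_V$, for every $k\le K$,

$$\frac12\langle\varphi^k,V^*x^*-u^k\rangle\le\langle-\mu x^*,\,x^*-Vu^k\rangle\le\frac\mu4\|u^k\|^2\le\frac{\rho\Phi}4.$$

Hence $\langle\varphi^k,V^*x^*\rangle\le-\rho\Phi/2$. The vector $\sum_{K/2\le k<K}\varphi^k$ is supported on $l>K/2$. Its entries lie in $[0,\Phi]$ and sum to $K\Phi/2$, so its norm is at most $\Phi\sqrt{K/2}$. It follows that

$$\sum_{l>K/2}\langle x^*,V_l\rangle^2\ge K\rho^2/8.$$

Apply Lemma 4 with $\theta+\mu$ in place of $\theta$, and with $\varepsilon=\rho\sqrt K/6$. With probability at least $\frac12$,

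$$\|\hat x-x^*\|\ge\frac{\rho\sqrt K}6=\frac{\Phi}{30\mu\sqrt K}\asymp\frac1\mu\Psi\big(n\kappa^{-1/\nu}\big).\qquad\square$$

**Example 4.** For $\delta(t)=t^{-\gamma}$ with $0<\gamma\le r$, the two theorems give the following orders. The constants may now depend on $\gamma$, and in the first row $L=R=1$.

| | $\gamma<\frac12$ | $\gamma=\frac12$ | $\gamma>\frac12$ |
|---|---|---|---|
| $\operatorname{Err}_\nu$ | $n^{-\gamma}$ | $n^{-1/2}\log n$ | $n^{-\nu\gamma/(\nu+\gamma-1/2)}$ |
| Distance to $x^*$ | $\mu^{-1}n^{-\gamma}$ | $\mu^{-1}n^{-1/2}\log2\kappa$ | $\mu^{-1}n^{-\gamma}\kappa^{(\gamma-1/2)/\nu}$ |

For martingale noise of unit variance, Polyak–Ruppert averaging has asymptotic error at most of order $1/(\mu\sqrt n)$, under the assumptions of [PJ]. The middle column shows that no algorithm can guarantee this from the size of the noise averages alone. The loss is exactly of order $\log2\kappa$.

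### 5.3. Averaging the Output Is Not Enough

Consider the projected Robbins–Monro algorithm $q_{i+1}=\Pi_X(q_i-a_iy_i)$.

**Proposition 3.** *Let $r=1$, $\delta(t)=t^{-\gamma}$ with $0<\gamma<1$, and $n\ge3$. There are $X\subset\mathbb R^3$ and $F\in\mathcal P_{1/2}$, with $L=2$ and $R=3$, that have the following property. For any positive nonincreasing step sizes, some admissible noise sequence makes every convex combination of $q_1,\dots,q_{n+1}$ have error at least $\frac14(11n)^{-\gamma/(1+\gamma)}$.*

*Proof.* Let $X=\{(z,t)\in\mathbb R^2\times[0,1]:\|z\|\le1\}$. The starting point, which plays the role of the origin, has $\|z\|=1$ and $t=0$. Put $\eta=(11n)^{-\gamma/(1+\gamma)}$ and

$$F(z,t)=(z^\perp,0)+\eta\,G(z,t),$$

where $z^\perp$ is $z$ rotated by a right angle. Here $G=(z/\|z\|,0)$ if $z\ne0$ and $\|z\|\ge1-t$, and $G=(0,-1)$ otherwise. Since $G$ is a subgradient of $\max\{\|z\|,1-t\}$, we have $F\in\mathcal P_{1/2}$.

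Put $a_*=1/(2\eta n)\le1$. Take $e_i=-\eta G(q_i)$ while $a_i\ge a_*$, and $e_i=0$ afterwards. In the first phase $t_i=0$, and $z_i$ moves around the unit circle by the angles $\arctan a_i$.

The Kusmin–Landau inequality [Mo] states that unit vectors in the plane, whose successive angle increments are monotone and lie in $[\vartheta,2\pi-\vartheta]$, have a sum of norm at most $\cot(\vartheta/4)$. Take $\vartheta=\pi a_*/4\le\arctan a_*$. Any $m$ consecutive noise terms then have a sum of norm at most

$$\eta\min\{m,11\eta n\}\le\eta\,m^{1-\gamma}(11\eta n)^\gamma=m^{1-\gamma}.$$

Thus the noise is admissible.

In the second phase, $t_i$ increases by at most $na_*\eta=\frac12$ in total. At $u=(0,\frac34)$ we have $F(u)=(0,-\eta)$. Every convex combination of the iterates therefore has error at least $\eta/4$. □

For $\gamma=\frac12$ this lower bound is of order $n^{-1/3}$, while Theorem 1 gives $n^{-1/2}\log n$. The gap is a power of $n$ for every $0<\gamma<1$.

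### 5.4. Unknown Profiles

The weights in (3) depend on $\delta$. For bounded problems they can be learned along the path at a small cost.

**Proposition 4.** *There is a deterministic algorithm, depending on neither $r$ nor $\delta$, with the following property. For every $F\in\mathcal P_{1/2}$, every profile of order $r\le n/2$ with $\delta(1)\le LR$, and every admissible noise sequence,*

$$\operatorname{err}(\hat x)\lesssim\sqrt{\log n}\;\operatorname{Err}_{1/2}.$$

*Proof.* Take $K=n$, query $q_k=x_{k-1}$, and return the mean of $x_1,\dots,x_n$. Run (3) with $v_k=y_k$ and $b=0$. At step $k$, replace $c_j$ by $\lambda_jb_{j,k}$, where

$$b_{j,1}=L\sqrt n\,2^{-j/2},\qquad b_{j,k+1}=b_{j,k}\Big(1+\frac{\lambda_j\|\epsilon_k^j\|^2}{8R^2}\Big).$$

Put $T_j=b_{j,n+1}/b_{j,1}$. Since $\log(1+s)\ge s/2$ on $[0,1]$, we have $D_j\le4R\,2^{j/2}\sqrt{\log T_j}$.

Multiply (4) by $\lambda_jb_{j,k}$ and sum over $k$. The weights increase, so the first term contributes at most $2R^2b_{j,n+1}$. The second contributes at most $-4R^2(b_{j,n+1}-b_{j,1})$.

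By Lemma 1, the sequence $y_k-F(x_k)=e_k+F(x_{k-1})-F(x_k)$ has modulus $\omega=\omega_1+LR$. Lemma 2 now gives

$$n\operatorname{err}(\hat x)\le R\sqrt n\sum_j2^{-j/2}\Big(LR(4-2T_j)+4\omega(2^j)\sqrt{\log T_j}\Big)+2R\,\omega(2^J).$$

If $T_j\ge(2\omega(2^j)/LR)^2$, the bracket is at most $4LR$. Otherwise $\log T_j\lesssim\log n$, because $\delta(1)\le LR$. In both cases the bracket is $\lesssim\omega(2^j)\sqrt{\log n}$. By Lemma 1 and (2),

$$\operatorname{err}(\hat x)\lesssim\sqrt{\log n}\,\big(LR^2/\sqrt n+R\Psi(1)\big).$$

The claim follows from (10) and Theorem 1. □

## 6. Conclusion

The iterated averages of the noise determine, through (1), the best guarantee that any algorithm can give on all sample paths with a given profile. Averaging attains this guarantee when it acts inside the recursion and at all time scales. Averaging only the output of the Robbins–Monro algorithm does not.

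Our lower bounds use high dimension. For randomized algorithms, they also use noise that depends on the queries. We have not determined the optimal rates in a fixed dimension. We also do not know whether the factor $\sqrt{\log n}$ in Proposition 4 is necessary.

## References

[B] J. A. Bather, "Stochastic approximation: A generalisation of the Robbins–Monro procedure," in *Proc. Fourth Prague Symposium on Asymptotic Statistics*, pp. 13–27, 1989.

[CYOB] S. Chandak, A. K. Yadav, A. Özgür, and N. Bambos, "Heavy-tailed and long-range dependent noise in stochastic approximation: A finite-time analysis," arXiv:2603.19648, 2026.

[Cu] A. Cutkosky, "Anytime online-to-batch, optimism and acceleration," in *Proc. ICML*, 2019.

[DGN] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Mathematical Programming*, vol. 146, pp. 37–75, 2014.

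[DL] R. Dorfman and K. Y. Levy, "Adapting to mixing time in stochastic optimization with Markovian data," in *Proc. ICML*, 2022.

[GV] M. Gösgens and B. P. G. Van Parys, "Subgradient methods for nonsmooth convex functions with adversarial errors," arXiv:2510.03072, 2025.

[GN] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *Journal of Complexity*, vol. 31, pp. 1–14, 2015.

[H] G. H. Hardy, *Divergent Series*. Oxford University Press, 1949.

[HCH] Y. Hu, X. Chen, and N. He, "On the bias-variance-cost tradeoff of stochastic optimization," in *Proc. NeurIPS*, 2021.

[JRGS] P. Joulani, A. Raj, A. György, and C. Szepesvári, "A simpler approach to accelerated optimization: Iterative averaging meets optimism," in *Proc. ICML*, 2020.

[JNT] A. Juditsky, A. Nemirovski, and C. Tauvel, "Solving variational inequalities with stochastic mirror-prox algorithm," *Stochastic Systems*, vol. 1, pp. 17–58, 2011.

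[KS] B. S. Kashin and A. A. Saakyan, *Orthogonal Series*. American Mathematical Society, 1989.

[Ko] A. Koloskova, R. McKenna, Z. Charles, K. Rush, and B. McMahan, "Gradient descent with linearly correlated noise: Theory and applications to differential privacy," in *Proc. NeurIPS*, 2023.

[KC] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.

[KY] H. J. Kushner and J. Yang, "Stochastic approximation with averaging and feedback: Rapidly convergent 'on-line' algorithms," *IEEE Transactions on Automatic Control*, vol. 40, pp. 24–34, 1995.

[La] G. Lan, "An optimal method for stochastic composite optimization," *Mathematical Programming*, vol. 133, pp. 365–397, 2012.

[LP] S. Laruelle and G. Pagès, "Stochastic approximation with averaging innovation applied to finance," arXiv:1007.3578, 2010.

[LMD] Y. Lu, S. Y. Meng, and C. De Sa, "A general analysis of example-selection for stochastic gradient descent," in *Proc. ICLR*, 2022.

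[MT] Y. Malitsky and M. K. Tam, "A forward-backward splitting method for monotone inclusions without cocoercivity," *SIAM Journal on Optimization*, vol. 30, pp. 1451–1472, 2020.

[MW] M. Maxwell and M. Woodroofe, "Central limit theorems for additive functionals of Markov chains," *The Annals of Probability*, vol. 28, pp. 713–724, 2000.

[Mo] L. J. Mordell, "On the Kusmin–Landau inequality for exponential sums," *Acta Arithmetica*, vol. 4, pp. 3–9, 1958.

[NY] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[PaJ] A. Paing and A. Jacot, "Convex optimization is free when accuracy is expensive," arXiv:2609.35418, 2026.

[PJ] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM Journal on Control and Optimization*, vol. 30, pp. 838–855, 1992.

[Sa] G. Savaré, "Weak solutions and maximal regularity for abstract evolution inequalities," *Advances in Mathematical Sciences and Applications*, vol. 6, pp. 377–418, 1996.

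[WCK1] I.-J. Wang, E. K. P. Chong, and S. R. Kulkarni, "Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms," *Advances in Applied Probability*, vol. 28, pp. 784–801, 1996.

[WCK2] I.-J. Wang, E. K. P. Chong, and S. R. Kulkarni, "Weighted averaging and stochastic approximation," *Mathematics of Control, Signals, and Systems*, vol. 10, pp. 41–60, 1997.

[WS] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.
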